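# On the Price of Exact Sampling: Uniformly Distributed Random Points on Semialgebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a machine that performs only algebraic operations produce, within a fixed number of steps, a random point that is exactly uniform on a real algebraic variety? We show that it can, for every bounded semialgebraic set, and we determine the price. In fixed ambient dimension, a subset of the cube of dimension $k$, complexity $D$ and small volume $v$ can be sampled exactly with $D^{O(1)}+O(\log\log(1/v))$ operations. The sampler draws $2k$ uniform random numbers, or $2n-1$ for a body in $\mathbb R^n$. The double logarithm is necessary already for quartic surfaces, even if we tolerate constant error. The counts $2k$ and $2n-1$ are optimal too: almost every algebraic body of degree at least $n+2$ needs $2n-1$ random numbers. This last bound comes from the monodromy of periods.

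## 1. Introduction

Let $S\subset[-1,1]^n$ be a semialgebraic set of dimension $k\ge1$. We want a random point whose law is the normalized $k$-dimensional volume of $S$.

Chalkis, Katsamaki and Tonelli-Cueto [CKT] studied this problem for polynomial curves in the Blum–Shub–Smale (BSS) model [BCSS]. Since arc-length is transcendental, they regarded an error as unavoidable, and they bounded the cost of making it small. Varieties of higher dimension were left for future work. We show that no error is needed in any dimension, and we find the optimal dependence on conditioning and the optimal amount of randomness.

### 1.1 Random points on varieties: what is at stake?

Guarantees for recovering the topology of a variety from random points usually assume that the points are exactly uniform. An algorithm has to make such points out of uniform numbers in $(0,1)$. The reduction of one source of randomness to another was put forward in [CKT] as a question of complexity theory. It has two natural costs: the number of operations and the number of random numbers.

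### 1.2 Exact sampling: what was known?

For a polynomial curve $\gamma$ of degree $d$, the sampler analyzed in [CKT] reaches total variation (TV) error $2^{-\ell}$ with
$$O\big(\ell^3(1+\log d\mathtt C(\gamma))^3d^3\mathtt C(\gamma)^3\big)$$
on-line operations. The condition number $\mathtt C(\gamma)$ is infinite if the speed vanishes somewhere.

Breiding and Marigliano [BM] sample algebraic manifolds exactly by slicing with random linear spaces and rejecting. The number of slices is unbounded, and its mean is proportional to $1/\mathrm{vol}_k(S)$. Markov chains for nonconvex bodies scale well with $n$, but they need isoperimetric assumptions [VW].

Exact sampling without loops has been studied for particular families of univariate laws; see [Gr, Dev] for recent progress. A central tool is the acceptance-complement method of Kronmal and Peterson [KP], which we also use. We know of no earlier lower bounds like Theorems 1.2 and 1.3 below.

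### 1.3 Method and contributions

Our machines are BSS machines that can also extract real roots of polynomials (§2). A semialgebraic set has *complexity* $D\geq2$ if it is described by a formula with at most $D$ sign conditions on real polynomials of degree at most $D$. The *condition number* of $S$ is
$$\mathtt C(S):=\max\{16,\ 1/\mathrm{vol}_k(S)\}.$$
This is the quantity that governs the slicing method. We make no smoothness assumption on $S$.

**Theorem 1.1.** *Fix $n$. Let $S\subset[-1,1]^n$ be semialgebraic, of dimension $k\ge 1$ and complexity $D$. There is a sampler whose output is exactly uniform on $S$, and every run of which performs at most*
$$D^{O(1)}+O(\log\log\mathtt C(S))$$
*operations. It draws at most $2k$ random numbers, and at most $2n-1$ if $k=n$. It is built off-line, from a description of $S$ and the number $\mathrm{vol}_k(S)$, in $(D\log\log\mathtt C(S))^{O(1)}$ operations.*

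If the volume is not given, we still get an exact sampler with the same off-line cost and the same expected on-line cost (Remark 4.2). So the dependence on $\mathtt C(S)$ drops from linear to doubly logarithmic. It cannot drop further, whatever is done off-line.

**Theorem 1.2.** *There are smooth compact quartic surfaces $S_\varepsilon\subset[-1,1]^3$, with $\mathtt C(S_\varepsilon)\to\infty$ as $\varepsilon\to0$, such that every sampler for $S_\varepsilon$ with TV error at most $1/2$ has expected cost $\Omega(\log\log\mathtt C(S_\varepsilon))$.*

Let $\mathrm{rand}(S)$ be the least number of random numbers with which $S$ can be sampled exactly in bounded time. Equivalently, it is the least $m$ such that some semialgebraic map pushes Lebesgue measure on $(0,1)^m$ to the uniform law on $S$. Counting dimensions gives only $\mathrm{rand}(S)\ge k$. Our main lower bound shows that the doubling in Theorem 1.1 is necessary.

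**Theorem 1.3.**

1. *Let $n\ge2$ and let $d\ge n+2$ be even. For almost every real polynomial $f$ of degree $d$ in $n$ variables such that $K=\{f\le0\}$ is bounded and nonempty,*
$$\mathrm{rand}(K)=2n-1.$$
2. *For every $k\ge1$ there is a closed convex semialgebraic hypersurface $S\subset\mathbb R^{k+1}$ with $\mathrm{rand}(S)=2k$.*

Here is the idea. The output density of a sampler that draws $k+r$ numbers is an $r$-dimensional integral. Equating it with the target density determines the volume of $S$ by equations involving only such integrals. The volume of a general body is an $(n-1)$-dimensional integral, and its monodromy is too rich for this to happen when $r<n-1$. The difficulty is that the constants of the sampler may depend on $S$ in an arbitrary, transcendental way.

Several ingredients come from earlier work.

- Lemma 3.1 is a polynomial-size form of the preparation theorems of Parusiński [Pa] and Lion–Rolin [LR]. Its proof follows the monomialization idea of Binyamini and Novikov [BN]. Splitting at the real parts of complex roots was suggested in [CKT, §5.3].
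- Proposition 6.3 is a statement of Ax–Schanuel type [Ax, BT]. We prove it with the connection-form method of Blázquez-Sanz, Casale, Freitag and Nagloo [BCFN].
- Separating a family from all lower-dimensional ones through an adjoint representation goes back to Deligne [De1] and Schoen [Sc].
- Step 3 in the proof of Theorem 7.1 is a desingularization argument of Wilkie [Wi].

### 1.4 Related problems

Sampling a curve from one random number requires its arc-length to be algebraic; compare [FS]. When transcendental functions are allowed, there are explicit measure-preserving maps from cubes onto balls and spheres of the same dimension [BFL]. Volume-preserving semialgebraic bijections appear in a geometric form of the Kontsevich–Zagier conjecture [CV]. Volumes of semialgebraic bodies can be computed to high precision by the method of [LMS].

### Notation

The push-forward of a measure $\mu$ by $\Phi$ is $\Phi_*\mu$. A set or function is *$\mathbb Q$-semialgebraic* if it can be described with rational coefficients. In §§3–4, implied constants depend only on the number of variables.

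### Organization of the paper

We fix the model in §2. In §3 we cut a semialgebraic density into almost uniform pieces, and in §4 we assemble them into an exact sampler. Theorem 1.2 is proved in §5. The tools on periods are in §6, and Theorem 1.3 is proved in §7. We conclude in §8.

## 2. What is an exact sampler?

### 2.1 The model

As in [CKT], an off-line phase prepares a program that is then run many times. We describe this program by its computation tree.

**Definition 2.1.** A *sampler* is a computation tree with arbitrary real constants, whose leaves output a point of $\mathbb R^n$. At unit cost, a node performs an arithmetic operation, tests a sign, or draws an independent uniform number in $(0,1)$. At cost $e$, a node extracts the $j$th real root, for a prescribed $j$, of a nonzero polynomial of degree at most $e$ with already computed coefficients. The sampler is *exact* for $\mu$ if its output has law $\mu$, and *bounded* if the tree is finite.

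Root extraction is needed. Without it every leaf would output a rational function of the random numbers, and a rational map into an elliptic curve is constant.

A bounded sampler that draws at most $m$ numbers computes a semialgebraic map on $(0,1)^m$. Conversely, by cylindrical decomposition, every semialgebraic map is computed by a finite tree. So the two descriptions of $\mathrm{rand}(S)$ agree.

### 2.2 Small sets

Given $D$, we call a set *small* if it has complexity $D^{O(1)}$, and a function *small* if its graph is small. We use the following consequences of cylindrical decomposition in a fixed number of variables [BPR, Ch. 11].

- A first-order formula in $O(1)$ variables, built from $D^{O(1)}$ small sets, defines a small set.
- Any $D^{O(1)}$ small sets have an adapted cylindrical decomposition into $D^{O(1)}$ small cells.
- These objects can be computed, and a small function can be evaluated, with $D^{O(1)}$ operations.

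## 3. Atlases by splitting

Throughout this section, $f:(0,1)^k\to[0,1]$ is small, $\rho\in(0,1/16]$ and $L:=\log\log(1/\rho)$. We fix a negative power of two $\delta$ with $(1+\delta)^{4k}\le5/4$. Points are written $(y',y)$ with $y'\in(0,1)^{k-1}$.

### 3.1 Splitting one variable

A *band* is a set
$$\{(y',\theta(y')+\sigma z)\ :\ y'\in U,\ a(y')<z<b(y')\},$$
where $\sigma=\pm1$, the set $U$ and the functions $\theta,a,b$ are small, and $0\le a<b\le1$. It is *thin* if $b\le\rho$. It is *monomial* if $a\ge\rho$ and
$$c(y')z^\alpha\le f\le(1+\delta)\,c(y')z^\alpha$$
on it, for a small function $c>0$ and a rational number $\alpha$ with numerator and denominator of size $D^{O(1)}$.

**Lemma 3.1.** *Up to a null set, $\{f>0\}$ is a disjoint union of $D^{O(1)}$ thin or monomial bands. They can be computed with $D^{O(1)}$ operations.*

*Proof.* The graph of $f$ lies in $\{T\,p(y',y,T)=0\}$, where $p$ is squarefree, is not divisible by $T$, and has degree $E=D^{O(1)}$. We may assume that $p$ involves $T$, since otherwise $f=0$ almost everywhere. Multiply the leading coefficient, the constant coefficient and the discriminant of $p$ with respect to $T$. For almost every $y'$ the product is a nonzero polynomial in $y$. Fix such a $y'$ and let $\Lambda\subset\mathbb C$ be its set of roots.

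Off $\Lambda$, the roots $T$ of $p$ are distinct, nonzero and locally holomorphic in $y$. We call them *branches*. The *centres* are $0$, $1$, the discontinuities of $f(y',\cdot)$, and the real parts of the points of $\Lambda$. Between consecutive centres in $[0,1]$, the function $f(y',\cdot)$ is either zero or a branch.

Let $g$ be a branch on a disc with centre $y$ and radius $R$ that avoids $\Lambda$. If $g$ is not constant, it takes each value at most $E$ times, so the image of $\log g$ contains no disc of radius larger than $\pi E$. By Bloch's theorem,
$$|g'(y)/g(y)|\le KE/R\tag{3.1}$$
for an absolute constant $K$.

Now let $y=\theta+\sigma z\in(0,1)$, where $\theta$ is the centre nearest to $y$ and $z>0$. Suppose that $f$ is the branch $g$ near $y$, and put
$$u:=(y-\theta)g'/g=\mathrm d\log f/\mathrm d\log z.$$
The open disc of radius $z$ about $y$ avoids $\Lambda$. So (3.1) gives
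$$|u|\le KE.\tag{3.2}$$

Let $r_1<r_2$ be consecutive elements of $\mathcal R_\theta:=\{0,1\}\cup\{|\lambda-\theta|:\lambda\in\Lambda\}$. On the complex annulus $r_1<|y-\theta|<r_2$, a branch continues to a single-valued function of $w=(y-\theta)^{1/e}$ for some $e\le E$. By (3.1), $|u|\le2KE$ on $2r_1<|y-\theta|<r_2/2$.

Expand $u$ as a Laurent series in $w$. Its constant term $\alpha$ is a winding number divided by $e$, and $|\alpha|\le2KE$. For $H\ge2^E$, Cauchy's estimates give
$$\int_{2Hr_1<z<r_2/(2H)}|u-\alpha|\,\frac{\mathrm dz}{z}\le4KE\sum_{j\ge1}\frac ej\,H^{-j/e}\le8KE^2H^{-1/E}.\tag{3.3}$$
Choose $H=2^{D^{O(1)}}$ so that this is at most $\log(1+\delta)$. Put $\eta:=\log(1+\delta)/(KE)$, and choose $I=D^{O(1)}$ with $(1+\eta)^I\ge2H$.

Cut $(0,1)$ at the centres, at the midpoints between consecutive centres, and at the points
$$\theta\pm\rho,\qquad\theta\pm r(1+\eta)^i\qquad(\theta\text{ a centre},\ r\in\mathcal R_\theta,\ |i|\le I).$$
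Consider a resulting interval on which $f>0$. Either $z$ varies on it by a factor at most $1+\eta$, or it lies in the range of (3.3). In the first case $f$ varies by a factor at most $1+\delta$, by (3.2). In the second case $f/z^\alpha$ does.

As $y'$ varies, the cut points form a small set. Take a cylindrical decomposition adapted to it. On each open cell the nearest centre is a small function of $y'$. Split the base of the cell according to $\sigma$, to whether $f>0$, to whether $b\le\rho$, and to the first of the $D^{O(1)}$ possible values of $\alpha$ that works. These conditions, and the function $c:=\inf_z f/z^\alpha$, are given by first-order formulas as in §2.2. ∎

### 3.2 Splitting all variables

**Definition 3.2.** An *atlas* of $f$ is a finite family of *charts* $(c_j,\Phi_j,\varphi_j)$, with weights $c_j>0$ and maps $\Phi_j:(0,1)^k\to\mathbb R^k$ and $\varphi_j:(0,1)^k\to[0,\infty)$, such that
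$$f\,\mathrm dy=\sum_jc_j\,(\Phi_j)_*(\varphi_j\,\mathrm du).$$

**Proposition 3.3.** *With $(DL)^{O(1)}$ operations we can compute an atlas of $f$ with $(DL)^{O(1)}$ charts, each labelled good or bad, such that:*

1. *$\varphi_j\le5/4$ for all charts, and $\varphi_j\ge1$ almost everywhere for good charts;*
2. *the weights of the bad charts add up to at most $\rho\,(DL)^{O(1)}$;*
3. *each $\Phi_j$ and $\varphi_j$ can be evaluated with $D^{O(1)}+O(L)$ operations.*

*Proof.* We use induction on $k$, keeping $\delta$ fixed and replacing $5/4$ by $(1+\delta)^{4k}$. For $k=0$, the function $f$ is a number, and if it is positive we take one good chart of that weight. For $k\ge1$ we treat each band of Lemma 3.1 separately.

A thin band gives one bad chart of weight $\rho$. We put $\Phi(u',v):=(u',\theta(u')+\sigma\rho v)$. We let $\varphi:=f\circ\Phi$ where $u'\in U$ and $\Phi$ lies in the band, and $\varphi:=0$ elsewhere. The values of $\Phi$ where $\varphi=0$ play no role.

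For a monomial band we construct a function $W>0$ on $U$ and increasing bijections $z(y',\cdot):(0,1)\to(a,b)$ such that
$$\psi:=\frac{f\,\partial_vz}{W}\in[1,(1+\delta)^4].\tag{3.4}$$

If $\alpha\ne-1$, put $\beta:=\alpha+1$ and
$$W:=c\,\frac{b^\beta-a^\beta}{\beta},\qquad z:=\big(a^\beta+v(b^\beta-a^\beta)\big)^{1/\beta}.$$
These functions are small, and $\psi=f/(cz^\alpha)$.

If $\alpha=-1$, the exact formulas would need logarithms, so we use a tiny exponent instead. Let $M$ be the least power of two with $\rho^{-1/M}\le1+\delta$, and put
$$z:=\big(a^{1/M}+v(b^{1/M}-a^{1/M})\big)^M.$$
Evaluating $z$ and $\partial_vz$ takes $O(\log M)=O(L)$ square roots and squarings. By the mean value theorem, $M(b^{1/M}-a^{1/M})=\xi^{1/M}\log(b/a)$ for some $\xi\in(a,b)$. Hence
$$\frac{\partial_vz}{z}=\Big(\frac\xi z\Big)^{1/M}\log\frac ba,\qquad\frac1{1+\delta}\le\Big(\frac\xi z\Big)^{1/M}\le1+\delta.$$

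To replace the logarithm, let $x_0:=1+\delta$ and $x_{i+1}:=x_i^{1+\delta}$. Put $\lambda(x):=1-1/x$ on $(1,x_0]$, and $\lambda(x):=\log x_i=(1+\delta)^i\log x_0$ on $(x_i,x_{i+1}]$. Then $\lambda\le\log\le(1+\delta)\lambda$, so
$$W:=c\,\lambda(b/a)/(1+\delta)$$
satisfies (3.4). Since $b/a\le1/\rho$, only $O(L)$ of these intervals occur. Split $U$ according to the interval that contains $b/a$. On each piece $W$ is small, because the $x_i$ enter only as constants.

In both cases, (3.4) gives $W\le\int_a^bf\,\mathrm dz\le1$. Extend $W$ by zero outside the piece, and apply the induction hypothesis to it. A chart $(c',\Phi',\varphi')$ of $W$ gives a chart of $f$ with the same weight and label:
$$y':=\Phi'(u'),\qquad\Phi(u',v):=\big(y',\theta(y')+\sigma z(y',v)\big),\qquad\varphi(u',v):=\varphi'(u')\,\psi(y',v).$$
By change of variables, these charts add up to $f\,\mathrm dy$ on the band.

The recursion has depth $k$, and each call makes $D^{O(1)}L$ further calls and creates $D^{O(1)}$ bad charts of weight $\rho$. The three claims follow. ∎

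## 4. Sampling points from a semialgebraic set

### 4.1 The sampler

Let $f:(0,1)^k\to[0,1]$ be small, with $k\ge1$ and $Z:=\int f>0$. For an atlas as in Proposition 3.3, let $w_+$ and $w_-$ be the total weights of the good and the bad charts. Then
$$w_+\le Z\le\tfrac54(w_++w_-).\tag{4.1}$$

> **Algorithm ExactSampler.** Input: $f$ and $Z$. Output: a point with density $f/Z$.
>
> 1. *(off-line)* For $\rho=2^{-2^i}$, $i=2,3,\dots$, compute an atlas of $f$, until $w_-\le w_+/10$.
> 2. *(off-line)* Put $Q:=w_++2w_-$. Put $p_j:=c_j/Q$ for good $j$, and $p_j:=2c_j/Q$ for bad $j$.
> 3. Draw $j$ with probability $p_j$, and draw $u\in(0,1)^k$ uniformly.
> 4. Put $A:=c_j\varphi_j(u)/(p_jZ)$. If $j$ is good, subtract $1/2$ from $A$.
> 5. With probability $A$, output $\Phi_j(u)$.
> 6. Otherwise draw a good $j'$ with probability $c_{j'}/w_+$, draw $u'\in(0,1)^k$ uniformly, and output $\Phi_{j'}(u')$.

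Lines 3–6 are one acceptance-complement step [KP] on the disjoint union of the charts.

### 4.2 Complexity of ExactSampler

**Theorem 4.1.** *ExactSampler is exact and draws at most $2k$ random numbers. With $L_0:=\log\log(16+1/Z)$, it performs $(DL_0)^{O(1)}$ operations off-line and $D^{O(1)}+O(L_0)$ operations on-line.*

*Proof.* By (4.1), line 1 stops at the latest when $w_-\le Z/20$. By Proposition 3.3(2), this happens with $L=O(L_0+\log D)$. The indices $j$ and $j'$ are found by binary search in $O(\log(DL))$ steps. This gives both cost bounds.

By (4.1), $4/5\le Q/Z\le6/5$. Hence $A\in[3/10,1]$ on good charts and $A\in[0,3/4]$ on bad charts, so line 5 makes sense.

On chart $j$, the accepted pairs $(j,u)$ have density $p_jA$. This equals $c_j\varphi_j/Z-p_j/2$ for good $j$, and $c_j\varphi_j/Z$ for bad $j$. Integrating, we see that line 6 is reached with probability $w_+/(2Q)$. So line 6 adds density $p_j/2$ on each good chart. The total is $c_j\varphi_j/Z$ on every chart, and the output has density $f/Z$.

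Line 3 needs only $k$ numbers. The first selects $j$ by the subinterval of $(0,1)$ in which it falls, and its relative position in that subinterval serves as $u_1$. Line 5 draws a number $w$ and accepts if $w\le A$. After a rejection, $(w-A)/(1-A)$ is uniform and independent of $(j,u)$. So line 6 needs only $k-1$ new numbers. ∎

*Proof of Theorem 1.1.* After rescaling, $S\subset(0,1)^n$. Sort the smooth points of $S$ by the coordinate projection to $\mathbb R^k$ with the largest Jacobian, and take a cylindrical decomposition for each projection. Up to a null set, this writes $S$ as a disjoint union of $N=D^{O(1)}$ graphs of small maps. Their volume elements $J_1,\dots,J_N$ are small and bounded by $2^n$.

Extend the $J_i$ by zero and place them side by side:
$$f(y):=2^{-n}J_i(Ny_1-i+1,y_2,\dots,y_k)\qquad\text{for }i-1<Ny_1<i.$$
Then $f$ is small and $Z=2^{-n}\mathrm{vol}_k(S)/N$. We sample $f/Z$ by Theorem 4.1 and lift the result to the corresponding graph.

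If $k=n\ge2$, we instead write $S$, up to a null set, as a disjoint union of cells $a_i(y')<y<b_i(y')$, and take $J_i:=b_i-a_i$. Sampling $i$ and $y'$ takes $2(n-1)$ numbers, and one more gives $y$. If $k=n=1$, a single number selects an interval and a point in it. ∎

**Remark 4.2 (Unknown volume).** Only line 4 uses $Z$. If we use $\tilde Z$ with $|Z/\tilde Z-1|\le2^{-\ell}$ and clip $A$ to $[0,1]$, then $A$ changes by at most $2^{1-\ell}$. So the TV error is at most $2^{1-\ell}$, at an on-line cost independent of $\ell$.

We can also avoid $Z$ altogether. Draw $j$ with probability proportional to $c_j$, accept $\Phi_j(u)$ with probability $\frac45\varphi_j(u)$, and repeat after a rejection. This is exact, and each round succeeds with probability at least $8/11$.

**Remark 4.3 (Parametric curves).** For a polynomial curve $\gamma$ of degree $d$, take $f=\|\gamma'\|_2/\max\|\gamma'\|_2$. Markov's inequality for the polynomial $f^2$ gives $Z=\Omega(d^{-2})$. So the parameter is sampled exactly with $d^{O(1)}$ operations and two random numbers, even when $\mathtt C(\gamma)=\infty$.

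## 5. Can we sample faster?

A short computation can only spread its output over few orders of magnitude.

**Lemma 5.1.** *Let $x$ be one coordinate of the output of a sampler, and let $T\ge1$ be an integer. There is a union $\mathcal I$ of $2^{O(T)}$ unit intervals such that the event*
$$\{\text{the run costs at most }T,\quad x\ne0,\quad\log|x|\notin\mathcal I\}$$
*has probability at most $1/10$.*

*Proof.* At most $3^T$ paths have cost at most $T$. Fix one, and let $u\in(0,1)^T$ be the random numbers available to it. Each value computed on the path satisfies an equation in $u$ and the earlier values. This equation has degree at most $2$ for an arithmetic operation, and at most $e+1\le 2^e$ for a root extraction of cost $e$.

By Bézout's inequality, the components of the complex variety defined by these equations have total degree at most $E:=2^T$. A point that comes from an actual run is isolated in its fibre over $u$, so the components through it have dimension at most $T$. Projecting them, we get a nonzero real polynomial $\sum_jq_j(u)x^j$ of degree at most $E$ that vanishes on all runs along the path.

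The inequality of Brudnyi and Ganzburg [BG] states that $\sup_{[0,1]^T}|q|\le(4T/\vartheta)^E\sup_\omega|q|$ whenever $\deg q\le E$ and $\omega\subset[0,1]^T$ has measure $\vartheta$. Take $\vartheta:=1/(10\cdot3^T(E+1))$. With probability at least $9/10$, for all paths and all nonzero $q_j$ at once, $\log|q_j(u)|$ lies within $E\log(4T/\vartheta)=2^{O(T)}$ of $\log\sup|q_j|$.

Suppose that this holds and that $x\ne0$. The two largest terms of $\sum_jq_j(u)x^j=0$ differ by a factor at most $E$. So for some $i<j$, the number $\log|x|$ lies within $\log E$ of
$$\frac{\log|q_i(u)|-\log|q_j(u)|}{j-i}.$$
This confines $\log|x|$ to one of at most $3^T(E+1)^2$ fixed intervals of length $2^{O(T)}$. ∎

*Proof of Theorem 1.2.* For small $\varepsilon>0$, let
$$S_\varepsilon:=\{x^2y^2+z^2+\varepsilon^2(x^2+y^2)=\varepsilon^2\}\subset[-1,1]^3.$$
The gradient of the equation vanishes only at the origin, so $S_\varepsilon$ is smooth. A line parallel to an axis meets it at most twice. Hence the area of any part of it is at most twice the sum of the areas of its three coordinate projections.

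The projection to the $(x,y)$-plane lies in $\{|xy|\le\varepsilon\}$ and contains $\{|x|,|y|\le\frac12,\ |xy|\le\frac\varepsilon2\}$. Also $|z|\le\varepsilon$. So the area of $S_\varepsilon$ is $\Theta(\varepsilon\log(1/\varepsilon))$.

For $0<a\le1$, the part with $a\le|x|\le\mathrm ea$ satisfies $|y|\le\min\{1,\varepsilon/a\}$, so its area is $O(\varepsilon)$. Under the uniform law, $\log|x|$ therefore falls in any given unit interval with probability $O(1/\log(1/\varepsilon))$.

Take a sampler with expected cost $\tau$, and let $T:=\lceil10\tau\rceil$. By Markov's inequality and Lemma 5.1, its output satisfies $x=0$ or $\log|x|\in\mathcal I$ with probability at least $4/5$. If its TV error is at most $1/2$, then
$$3/10\le2^{O(T)}/\log(1/\varepsilon).$$
So $\tau=\Omega(\log\log(1/\varepsilon))=\Omega(\log\log\mathtt C(S_\varepsilon))$. ∎

## 6. Periods and their monodromy

A *system* is an integrable linear system $\mathrm dY=AY$, where $A$ is a square matrix of regular $1$-forms on a nonempty Zariski open set $B\subset\mathbb C^q$. A *degeneration* is a morphism from a smooth algebraic curve to $B$, together with a puncture of the curve. If the monodromy around the puncture has a unipotent power, we call the degeneration *quasi-unipotent* and write $N$ for the logarithm of that power. It is defined up to conjugation and positive multiples.

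We use three classical facts.

- **(F1)** For a smooth projective family of relative dimension at most $r$, every degeneration is quasi-unipotent, and $N^{r+1}=0$ on the cohomology of the fibres [Ka].
- **(F2)** If $H\subset\mathrm{GL}_m(\mathbb C)$ is a connected complex Lie subgroup with Lie algebra $\mathfrak h$, and $\bar{\mathfrak h}$ is the Lie algebra of its Zariski closure, then $[\bar{\mathfrak h},\bar{\mathfrak h}]=[\mathfrak h,\mathfrak h]$ [Bo, 7.9].
- **(F3)** A dominant morphism of smooth irreducible complex varieties maps the fundamental group onto a subgroup of finite index [Ko, 2.10].

**Definition 6.1.** A system has *level at most $r$* if all its degenerations are quasi-unipotent, and its solution space has a monodromy-invariant filtration on whose graded pieces every $N$ satisfies $N^{r+1}=0$.

Let $\mathfrak e$ be the Lie algebra of the Zariski closure of the monodromy group. For $\kappa\ge1$, the system is *$\kappa$-deep* if:

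1. $\mathfrak e$ is semisimple and acts irreducibly on the solution space;
2. every nonempty Zariski open subset of $B$ contains a quasi-unipotent degeneration with $\mathrm{ad}(N)^{2\kappa}\mathfrak e\ne0$.

A germ of a function is *$\kappa$-deep* if it is nonzero and is the first coordinate of a solution of a $\kappa$-deep system.

Having level at most $r$ is preserved by direct sums, and by restriction to an affine subspace that meets $B$.

### 6.1 Integrals of dimension $r$ have level at most $r$

The next statement is a version with parameters of the usual cohomological description of semialgebraic integrals [HM].

**Proposition 6.2.** *Let $h\ge0$ be a $\mathbb Q$-semialgebraic function on $\mathbb R^q\times\mathbb R^r$, and let $I(z):=\int h(z,v)\,\mathrm dv$. There is a nonzero $\Delta\in\mathbb Q[z]$ with the following property. On each connected component of $\{\Delta\ne0\}\subset\mathbb R^q$, either $I\equiv\infty$, or $I$ is a $\mathbb Q[z,1/\Delta]$-linear combination of the coordinates of a real solution of a system on $\{\Delta\neq0\}$ that is defined over $\mathbb Q$ and has level at most $r$.*

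*Proof.* By additivity, we may assume that $h$ is positive and analytic on one open cell and zero elsewhere. Let $\Gamma$ be its graph over that cell.

Resolve the singularities of the Zariski closure of $\Gamma$ in $\mathbb A^q\times\mathbb P^{r+1}$ over $\mathbb Q$. We get a smooth variety $X$, projective over $\mathbb A^q$, with a simple normal crossing divisor $\mathcal D$. We arrange that $\mathcal D$ contains the exceptional locus, the points at infinity, the frontier of $\Gamma$, and the zeros and poles of $h\,\mathrm dz\wedge\mathrm dv$. Then $\Gamma\setminus\mathcal D$, which we still call $\Gamma$, is a union of connected components of $X(\mathbb R)\setminus\mathcal D$.

By generic smoothness, we can choose $\Delta$ so that $X$ and all intersections of components of $\mathcal D$ are smooth over $B:=\{\Delta\ne0\}$. The pair $(X,\mathcal D)$ is then locally trivial over $B$, on both real and complex points.

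Let $\omega_z$ be the form $h\,\mathrm dv$ on the fibre $X_z$. Let $\mathcal D^\infty$ be its polar divisor, and let $\mathcal D'$ be the union of the other components of $\mathcal D$. Near a real point, $\omega_z$ is a unit times a Laurent monomial, and $\Gamma_z$ is a union of orthants. So $I(z)$ is finite exactly when the closure of $\Gamma_z$ avoids $\mathcal D^\infty$. This condition is locally constant in $z$.

When it holds, the sets $\Gamma_z$, oriented by $\omega_z$, form a flat family of classes in
$$H_r(X_z\setminus\mathcal D^\infty_z,\ \mathcal D'_z\setminus\mathcal D^\infty_z).$$
The form $\omega_z$ has top degree, so it defines a relative de Rham class, and $I(z)$ is the pairing of the two classes.

Shrink $B$ so that the relative de Rham bundle has a frame over $\mathbb Q$. The periods of this frame over $\Gamma_z$ solve the Gauss–Manin system, which is defined over $\mathbb Q$. So do their real parts, and $I$ is a linear combination of these as claimed.

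Finally, the graded pieces of the weight filtration are subquotients of sums of cohomology groups of $X_z$ and of intersections of components of $\mathcal D_z$. These varieties are smooth and projective of dimension at most $r$. By (F1), the level is at most $r$. ∎

### 6.2 Deep functions cannot be defined at a lower level

Let $t:\mathbb C^q\to\mathbb C^\nu$ be a coordinate projection. Let $\pi$ be a solution of a system near a point $x_0$ of its domain. Let $\mathcal A$ be the ring of germs at $x_0$ generated by the coordinates of $\pi$ and the rational functions regular at $x_0$.

**Proposition 6.3.** *Suppose that the system of $\pi$ has level at most $\kappa-1$. Let $f_1,\dots,f_s\in\mathcal A$ vanish at $x_0$ and have independent differentials there. Let $\Sigma$ be the germ of their zero set, and suppose that $t|_\Sigma$ is a submersion. If $G$ is a $\kappa$-deep germ at $t(x_0)$, then there are no $g_0,g_1\in\mathcal A$ with $g_0(x_0)\ne0$ such that*
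$$g_0\cdot(G\circ t)=g_1\quad\text{on }\Sigma.\tag{6.1}$$

*Proof.* Suppose that (6.1) holds. Let the two systems be defined on $B$ and $B'$. Shrink $B$ around $x_0$ so that $t(B)\subset B'$ and all rational functions involved are regular on $B$. Take a small connected representative of $\Sigma$.

Let $A=A_1\oplus A_2$ be the direct sum of the first system and the pull-back of the second. Let $Y=Y_1\oplus Y_2$ be a fundamental matrix near $x_0$. There are constant vectors $c_1,c_2$ such that $\pi=Y_1c_1$, and such that $G\circ t$ is the first coordinate $(Y_2c_2)_1$.

Let $\mathbf G$ be the product of the two general linear groups. On $B\times\mathbf G$, with matrix coordinate $U=U_1\oplus U_2$, consider the algebraic $1$-form
$$\Theta:=U^{-1}(\mathrm dU-AU).$$
If we write $U=Y(x)g$ locally, then $\Theta=g^{-1}\mathrm dg$. Let $\hat\Sigma:=\{(x,Y(x)):x\in\Sigma\}$, and let $V$ be its Zariski closure, which is irreducible. Let $V^\circ$ be the set of smooth points of $V$ at which the restriction of $\Theta$ to the tangent space has maximal rank.

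*Step 1: the space $\mathfrak h:=\Theta(T_vV)$ does not depend on $v\in V^\circ$.* The local map $g$ has constant rank on $V^\circ$. By the constant rank theorem, $\Theta(T_vV)$ depends locally only on $g(v)$. Since $g=1$ on $\hat\Sigma$, this space is constant on a nonempty open subset of $\hat\Sigma\cap V^\circ$. That subset is Zariski dense in $V$, and $v\mapsto\Theta(T_vV)$ is an algebraic map to a Grassmannian. So the map is constant.

The identity $\mathrm d\Theta=-\Theta\wedge\Theta$ shows that $\mathfrak h$ is a Lie algebra. Let $H\subset\mathbf G$ be the corresponding connected Lie subgroup.

*Step 2: $H$ contains the monodromy over $V^\circ$.* Continue $Y$ along a loop in $V^\circ$ based at a point of $\hat\Sigma$, so that $Y$ becomes $YM$. Then $g=Y^{-1}U$ goes from $1$ to $M^{-1}$. It stays in $H$, because $g^{-1}\mathrm dg$ takes values in $\mathfrak h$.

Let $\mathfrak g$ be the Lie algebra of the Zariski closure of the group of all these matrices $M$. By (F2),
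$$[\mathfrak g,\mathfrak g]\subset\mathfrak h.$$

*Step 3: $\mathfrak h$ contains $0\oplus\mathfrak s$ for a nonzero ideal $\mathfrak s$ of $\mathfrak e$.* The map $t:V^\circ\to B'$ is dominant. By (F3), the second projection of $\mathfrak g$ is $\mathfrak e$.

The image of $V^\circ$ contains a nonempty Zariski open set. Take a degeneration in that set as in Definition 6.1(2), and lift it to $V^\circ$ after passing to a finite cover of the curve. This gives an element $N=N_1\oplus N_2$ of $\mathfrak g$ with $\mathrm{ad}(N_2)^{2\kappa}\mathfrak e\ne0$.

Let $\mathfrak n\subset\mathfrak g$ be the ideal of elements whose first component acts as zero on the graded pieces of the first system. On these pieces $N_1^\kappa=0$, so $\mathrm{ad}(N)^{2\kappa}\mathfrak g\subset\mathfrak n$. Hence the second projection $\mathfrak s$ of $\mathfrak n$ is a nonzero ideal of $\mathfrak e$. In particular $[\mathfrak s,\mathfrak s]=\mathfrak s$.

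The first projection of $\mathfrak n$ is nilpotent. So a sufficiently high term of the derived series of $\mathfrak n$ equals $0\oplus\mathfrak s$. It lies in $[\mathfrak g,\mathfrak g]\subset\mathfrak h$.

*Step 4: the contradiction.* Let $\sigma\in\mathfrak s$ and $v=(x,Y(x))\in\hat\Sigma\cap V^\circ$. Choose $\xi\in T_vV$ with $\Theta(\xi)=0\oplus\sigma$. If $\dot x$ is its component in $B$, its matrix components are
$$\dot U_1=A_1(\dot x)Y_1,\qquad\dot U_2=A_2(\dot x)Y_2+Y_2\sigma.$$

Write each of the functions $f_j,g_0,g_1$ as a polynomial in $\pi$, and replace $\pi$ by $U_1c_1$. This gives regular functions $\tilde f_j,\tilde g_0,\tilde g_1$ on $B\times\mathbf G$. By the formula for $\dot U_1$, their derivatives along $\xi$ equal the derivatives of $f_j,g_0,g_1$ along $\dot x$.

The $\tilde f_j$ vanish on $V$, so $\dot x\in T_x\Sigma$. By (6.1), $\tilde g_0\cdot(U_2c_2)_1-\tilde g_1$ also vanishes on $V$. Its derivative along $\xi$ is
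$$\mathrm d\big(g_0\cdot(G\circ t)-g_1\big)(\dot x)+g_0\cdot(Y_2\sigma c_2)_1=0.$$
The first term is zero by (6.1). So $(Y_2\sigma c_2)_1$ vanishes on $\Sigma$. It is a function of $t$, and $t(\Sigma)$ is open, so it vanishes identically.

The vectors $c$ with $(Y_2c)_1\equiv0$ form a monodromy-invariant subspace that does not contain $c_2$. By irreducibility this subspace is zero. Hence $\mathfrak sc_2=0$.

The common kernel of the ideal $\mathfrak s$ is therefore nonzero, and it is $\mathfrak e$-invariant. So it is the whole space, and $\mathfrak s=0$. This contradicts Step 3. ∎

## 7. How many random numbers do we need?

### 7.1 A general lower bound

**Theorem 7.1.** *Let $\mathcal T\subset\mathbb R^\nu$ be open, and let $a\ge0$ be a $\mathbb Q$-semialgebraic function on $\mathcal T\times\mathbb R^k$. Suppose that $Z(t):=\int a(t,y)\,\mathrm dy$ is finite, positive and smooth. Suppose that there is a linear differential operator $\mathcal L$ with coefficients in $\mathbb Q[t]$ such that the germ of $\mathcal LZ$ at almost every point is $\kappa$-deep. Then, for almost every $t\in\mathcal T$, every bounded exact sampler for the density $a(t,\cdot)/Z(t)$ needs at least $k+\kappa$ random numbers.*

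*Proof.* Put $r:=\kappa-1$ and $m:=k+r$. Let $t_0\in\mathcal T$ have algebraically independent coordinates, and suppose that $\mathcal LZ$ is $\kappa$-deep at $t_0$. This excludes only a null set. Suppose that a semialgebraic map $F:(0,1)^m\to\mathbb R^k$ pushes Lebesgue measure to the density $a(t_0,\cdot)/Z(t_0)$. A sampler that draws fewer numbers also gives such a map. We show that $t_0$ lies in a fixed null set.

*Step 1: turning constants into parameters.* Consider the field generated by $t_0$, the number $Z(t_0)$, and the coefficients in a description of $F$. Extend $t_0$ to a transcendence basis $x_0\in\mathbb R^q$ of this field, and let $t$ be the projection to the first $\nu$ coordinates.

Each generator is the value at $x_0$ of a $\mathbb Q$-semialgebraic function. So there are a $\mathbb Q$-semialgebraic family of maps $F_x$ and a $\mathbb Q$-semialgebraic function $\zeta$ with
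$$F_{x_0}=F,\qquad\zeta(x_0)=Z(t_0).$$

The point $x_0$ lies on no hypersurface defined over $\mathbb Q$. Hence every first-order property over $\mathbb Q$ that holds at $x_0$ holds near $x_0$. The output law of $F$ is absolutely continuous, so by Sard's theorem $F$ is a submersion outside a set of dimension less than $m$. The same is then true of $F_x$ for $x$ near $x_0$, and $\zeta>0$ there.

*Step 2: the output density.* At a regular point $u$ of $F_x$, let $u_J$ be the first $r$-tuple of coordinates for which $(F_x,u_J)$ has nonzero Jacobian. The map $u\mapsto(F_x(u),u_J)$ pushes Lebesgue measure to a density $h(x,y,v)$ on $\mathbb R^k\times\mathbb R^r$. This density is a sum of boundedly many inverse Jacobians, so it is $\mathbb Q$-semialgebraic. The output density of $F_x$ is $\int h\,\mathrm dv$. Put
$$R(x,y):=\zeta(x)\int h(x,y,v)\,\mathrm dv-a(t(x),y).$$
Then $R(x_0,\cdot)=0$ almost everywhere, and
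$$\int R(x,y)\,\mathrm dy=\zeta(x)-Z(t(x))\qquad\text{for all }x\text{ near }x_0.\tag{7.1}$$

Apply Proposition 6.2 to $\zeta h$, and also to $a$ and $\zeta$, viewed as integrals of dimension $0$. Take a cylindrical decomposition of $\mathbb R^q\times\mathbb R^k$ over $\mathbb Q$ adapted to the resulting polynomials $\Delta$. The point $x_0$ lies in an open cell of $\mathbb R^q$. Let $C_1,\dots,C_p$ be the open cells above it. Their fibres over each $x$ are connected, and they cover $\mathbb R^k$ up to a null set. A probability density is finite almost everywhere, so $R$ is analytic on each $C_l$.

Choose $y_l\in\mathbb Q^k$ with $(x_0,y_l)\in C_l$. Restrict the solutions given by Proposition 6.2 to the slices $y=y_l$, and collect them in one vector $\pi(x)$. This is a real solution of a system over $\mathbb Q$ of level at most $r$.

The ring of germs $\mathcal A_0:=\mathbb Q(x)[\pi]$ at $x_0$ is closed under differentiation. It contains $\zeta$ and all the functions
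$$R_{l,\beta}(x):=\partial_y^\beta R(x,y_l).$$
The $R_{l,\beta}$ lie in the ideal $\mathcal I\subset\mathcal A_0$ of germs that vanish at $x_0$.

*Step 3: a manifold of exact samplers.* Choose $f_1,\dots,f_s\in\mathcal I$ with independent differentials at $x_0$ and with $s$ maximal. Let $\Sigma$ be a small connected neighbourhood of $x_0$ in their real zero set.

By Cramer's rule, there are vector fields with coefficients in $\mathcal A_0$ that annihilate all the $f_j$ and span $T_{x_0}\Sigma$. Let $\xi$ be one of them, and let $g\in\mathcal I$. By maximality, $\mathrm dg(x_0)$ is a combination of the $\mathrm df_j(x_0)$, so $\xi g\in\mathcal I$. Iterating, $g|_\Sigma$ vanishes to infinite order at $x_0$. It is analytic, so it is zero.

In particular all $R_{l,\beta}$ vanish on $\Sigma$. For $x\in\Sigma$, analyticity then gives $R(x,\cdot)=0$ on the fibre of each $C_l$. By (7.1),
$$Z\circ t=\zeta\quad\text{on }\Sigma.\tag{7.2}$$

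*Step 4: the exceptional set.* Fix once and for all the output of Proposition 6.2 for each $\mathbb Q$-semialgebraic function. The tuple $(f_1,\dots,f_s)$ is then determined by finitely many $\mathbb Q$-semialgebraic sets, rational points, and rational functions over $\mathbb Q$. So it belongs to a countable list of analytic maps on open subsets of the spaces $\mathbb R^q$, and this list does not depend on $t_0$ or $F$.

For each map in the list, consider the critical values of $t$ on the manifold of its regular zeros. By Sard's theorem, the union of all these sets of critical values is null. Suppose that $t_0$ lies outside it. Then $t|_\Sigma$ is a submersion at $x_0$.

*Step 5: the contradiction.* The differentials of $f_1,\dots,f_s,t_1,\dots,t_\nu$ are now independent at $x_0$. By Cramer's rule, there are vector fields $\xi_1,\dots,\xi_\nu$ tangent to $\Sigma$ with $\xi_it_j=\delta_{ij}$. Their coefficients are quotients of elements of $\mathcal A_0$, with denominators that do not vanish at $x_0$.

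Applying these fields repeatedly to (7.2), we find that $(\mathcal LZ)\circ t$ equals such a quotient on $\Sigma$. The identity extends to the complexification of $\Sigma$. This contradicts Proposition 6.3. ∎

In both applications below, $N^{\kappa+1}=0$, and so
$$\mathrm{ad}(N)^{2\kappa}X=(-1)^\kappa\binom{2\kappa}{\kappa}N^\kappa XN^\kappa.\tag{7.3}$$
The upper bounds in Theorem 1.3 follow from Theorem 1.1 after rescaling. It remains to prove the lower bounds.

### 7.2 General algebraic bodies

*Proof of Theorem 1.3(1).* Let $\mathcal T$ be the set of real polynomials $f$ of degree $d$ that take a negative value, have positive definite leading form, and define a smooth complex projective hypersurface $X_f$. This set is open. It contains almost every $f$ for which $\{f\le0\}$ is bounded and nonempty.

Let $a(f,\cdot)$ be the indicator function of $\{f\le0\}$, and let $\mathcal L$ be the derivative with respect to the constant coefficient. By the coarea formula,
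$$\mathcal LZ=-\int_{\{f=0\}}\frac{\mathrm{dvol}_{n-1}}{\|\nabla f\|_2}<0.$$
Up to sign, this is the period over the cycle $X_f(\mathbb R)$ of the Poincaré residue of $\mathrm dy/f$. Since $d\ge n+1$, the residue is a holomorphic form on $X_f$, and its class lies in the primitive cohomology $P\subset H^{n-1}(X_f,\mathbb C)$.

Complete this class to a frame over a Zariski open set. Then $\mathcal LZ$ is the first coordinate of a solution of the Gauss–Manin system, whose solution space is identified with $P$ by the intersection form. We show that this system is $\kappa$-deep for $\kappa:=n-1$.

Let $F_0$ be a product of $d$ general linear forms. For general $F_1$, the pencil $F_0+sF_1$ meets any given nonempty Zariski open set. At $s=0$ it has a semistable model, obtained by successively blowing up the hyperplanes. The dual complex of the special fibre is that of the hyperplane arrangement, namely the $(n-1)$-skeleton of a $(d-1)$-simplex.

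In a semistable degeneration of relative dimension $\kappa$, the monodromy is unipotent, and the rank of $N^\kappa$ on $H^\kappa$ is the $\kappa$th Betti number of the dual complex [Mo]. Hence
$$\operatorname{rank}N^\kappa=\binom{d-1}{n}\ge2.$$

The monodromy group of the universal smooth hypersurface is either finite or Zariski dense in the symplectic or orthogonal group of $P$ [De2, §4.4], [Be]. Since $N\ne0$, it is infinite. So $\mathfrak e$ is $\mathfrak{sp}(P)$ or $\mathfrak{so}(P)$. As $\dim P\ge4$, it is semisimple and irreducible.

For $u,v\in P$, the algebra $\mathfrak e$ contains
$$X_{u,v}:w\mapsto\langle u,w\rangle v\pm\langle v,w\rangle u,$$
with the plus sign in the symplectic case and the minus sign in the orthogonal case. Since $N$ is skew-adjoint,
$$N^\kappa X_{u,v}N^\kappa=(-1)^\kappa X_{N^\kappa u,N^\kappa v}.$$
This is nonzero when $N^\kappa u$ and $N^\kappa v$ are linearly independent. By (7.3), the system is $(n-1)$-deep. Theorem 7.1, with $k=n$, gives $\mathrm{rand}(K)\ge2n-1$ for almost every $f\in\mathcal T$. ∎

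### 7.3 Convex hypersurfaces

Let $\alpha:=1/(k+1)$. For $0\le t\le1/2$, put
$$\eta_t(y):=(1-ty_1\cdots y_k)^{-\alpha}\prod_{i=1}^ky_i^{2+\alpha}(1-y_i)^{3-\alpha}\qquad\text{on }(0,1)^k,$$
and $\eta_t:=0$ elsewhere. This function is $C^2$ on $\mathbb R^k$.

**Lemma 7.2.** *The function $G(t):=\int\eta_t(y)\,\mathrm dy$ is $k$-deep at every $t\in(0,1/2)$.*

*Proof.* Expanding in $t$ shows that $G$ is a positive multiple of
$${}_{k+1}F_k(\alpha,\alpha+3,\dots,\alpha+3;\ 7,\dots,7;\ t).$$
No upper parameter is an integer, and all lower parameters are integers. By Levelt's description [BH, §3], the monodromy of the hypergeometric equation is irreducible of rank $k+1$. It is generated by matrices with $M_\infty M_1M_0=1$ such that:

- $M_0$ is unipotent with a single Jordan block;
- $M_1-1$ has rank one;
- all eigenvalues of $M_\infty$ equal $\mathrm e^{2\pi i\alpha}$.

Thus $\det M_\infty=1$, so $\det M_1=1$ and $M_1$ is unipotent. The Zariski closure of the monodromy group is then generated by two unipotent one-parameter groups. So it is connected and has no nontrivial characters. Being irreducible, it is semisimple.

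Let $N:=\log M_0$ and $X:=M_1-1\in\mathfrak e$. If $N^kX=0$, then $\ker N^k$ is invariant under $N$ and $X$. If $XN^k=0$, then the line $\operatorname{im}N^k$ is invariant under both. Either case contradicts irreducibility. As $X$ has rank one, it follows that $N^kXN^k\ne0$. By (7.3), the puncture $t=0$ gives the required degeneration. ∎

*Proof of Theorem 1.3(2).* Let $\iota:\mathbb R^k\to\mathbb S^k$ be the inverse stereographic projection, with volume element $J(y)=2^k(1+\|y\|_2^2)^{-k}$. Define a $C^2$ function $b_t$ on the sphere by $b_t\circ\iota:=\eta_t/J$, extended by zero at the pole. Then $\int_{\mathbb S^k}b_t=G(t)$.

Put $H:=1+\varepsilon b_t$. There is a rational $\varepsilon_0>0$ such that, for
$$(t,\varepsilon)\in\mathcal T:=(0,1/2)\times(0,\varepsilon_0),$$
the function $H$ is positive and the operator $\nabla^2H+H\,\mathrm{Id}$ is positive definite on the sphere. Then $H$ is the support function of a convex body. The map $u\mapsto H(u)u+\nabla H(u)$ is a semialgebraic bijection from $\mathbb S^k$ onto its boundary $S_{t,\varepsilon}$, with Jacobian $\det(\nabla^2H+H\,\mathrm{Id})$ [Sn, §2.5].

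A bounded exact sampler for $S_{t,\varepsilon}$ therefore gives one, with the same random numbers, for the density proportional to
$$a(t,\varepsilon,y):=\det(\nabla^2H+H\,\mathrm{Id})(\iota(y))\,J(y).$$
This function is $\mathbb Q$-semialgebraic. Its integral $Z(t,\varepsilon)$ is a polynomial in $\varepsilon$ of degree at most $k$, with coefficients smooth in $t$. The coefficient of $\varepsilon$ is
$$\int_{\mathbb S^k}\big(\operatorname{tr}\nabla^2b_t+kb_t\big)=k\,G(t).$$
By Taylor's formula, the operator
$$\mathcal L:=\sum_{j=1}^k\frac{(-\varepsilon)^{j-1}}{(j-1)!}\,\partial_\varepsilon^j$$
extracts this coefficient, so $\mathcal LZ=kG$.

As a function of $(t,\varepsilon)$, $G$ is still $k$-deep: we use the degeneration of Lemma 7.2 on a general line $\varepsilon=\text{const}$. Theorem 7.1 gives $\mathrm{rand}(S_{t,\varepsilon})\ge2k$ for almost every $(t,\varepsilon)\in\mathcal T$. ∎

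## 8. Conclusions

The transcendence of volumes does not force an error in random sampling. Every bounded semialgebraic set, however singular, has an exact sampler that runs in bounded time. In fixed dimension its cost is polynomial in the description and doubly logarithmic in the condition number, and the double logarithm is optimal. Transcendence does cost randomness: in the worst case, it doubles the number of random numbers.

Three questions remain open here.

1. The exponent of $D$ in Theorem 1.1 comes from repeated cylindrical decomposition and grows quickly with $n$. Can the double logarithm be combined with a singly exponential dependence on $n$?
2. Theorem 1.3 holds for almost all coefficients, but it exhibits no particular example. Which explicit sets over $\mathbb Q$ attain the bounds?
3. Does the surface measure of a general compact algebraic hypersurface of dimension $k$ and high degree need $2k$ random numbers? Theorem 7.1 offers a route through the monodromy of its area.

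## References

[Ax] J. Ax. On Schanuel's conjectures. *Ann. of Math.* 93 (1971).

[BCFN] D. Blázquez-Sanz, G. Casale, J. Freitag, J. Nagloo. A differential approach to Ax–Schanuel, I. arXiv:2102.03384.

[BCSS] L. Blum, F. Cucker, M. Shub, S. Smale. *Complexity and Real Computation.* Springer, 1998.

[Be] A. Beauville. Le groupe de monodromie des familles universelles d'hypersurfaces et d'intersections complètes. *Lecture Notes in Math.* 1194, 1986.

[BFL] C. Beltrán, D. Ferizović, P. R. López-Gómez. Measure-preserving mappings from the unit cube to some symmetric spaces. arXiv:2303.00405.

[BG] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7 (1973).

[BH] F. Beukers, G. Heckman. Monodromy for the hypergeometric function ${}_nF_{n-1}$. *Invent. Math.* 95 (1989).

[BM] P. Breiding, O. Marigliano. Random points on an algebraic manifold. *SIAM J. Math. Data Sci.* 2 (2020).

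[BN] G. Binyamini, D. Novikov. Complex cellular structures. *Ann. of Math.* 190 (2019).

[Bo] A. Borel. *Linear Algebraic Groups*, 2nd ed. Springer, 1991.

[BPR] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[BT] B. Bakker, J. Tsimerman. Functional transcendence of periods and the geometric André–Grothendieck period conjecture. arXiv:2208.05182.

[CKT] A. Chalkis, C. Katsamaki, J. Tonelli-Cueto. On the error of random sampling: uniformly distributed random points on parametric curves. arXiv:2203.02832.

[CV] J. Cresson, J. Viu-Sos. On the equality of periods of Kontsevich–Zagier. arXiv:1912.01751.

[De1] P. Deligne. La conjecture de Weil pour les surfaces K3. *Invent. Math.* 15 (1972).

[De2] P. Deligne. La conjecture de Weil, II. *Publ. Math. IHÉS* 52 (1980).

[Dev] L. Devroye. The acceptance-complement method revisited. arXiv:2607.21275.

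[FS] R. Farouki, T. Sakkalis. Real rational curves are not "unit speed". *Comput. Aided Geom. Design* 8 (1991).

[Gr] D. Greaves. Extended one-liners for the Beta, Gamma, and Dirichlet distributions with shape parameters below one. arXiv:2604.11199.

[HM] A. Huber, S. Müller-Stach. *Periods and Nori Motives.* Springer, 2017.

[Ka] N. Katz. Nilpotent connections and the monodromy theorem. *Publ. Math. IHÉS* 39 (1970).

[Ko] J. Kollár. *Shafarevich Maps and Automorphic Forms.* Princeton University Press, 1995.

[KP] R. Kronmal, A. Peterson. A variant of the acceptance-rejection method for the computer generation of random variables. *J. Amer. Statist. Assoc.* 76 (1981).

[LMS] P. Lairez, M. Mezzarobba, M. Safey El Din. Computing the volume of compact semi-algebraic sets. *ISSAC 2019.*

[LR] J.-M. Lion, J.-P. Rolin. Théorème de préparation pour les fonctions logarithmico-exponentielles. *Ann. Inst. Fourier* 47 (1997).

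[Mo] D. Morrison. The Clemens–Schmid exact sequence and applications. In *Topics in Transcendental Algebraic Geometry.* Princeton University Press, 1984.

[Pa] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. École Norm. Sup.* 27 (1994).

[Sc] C. Schoen. Varieties dominated by product varieties. *Internat. J. Math.* 7 (1996).

[Sn] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[VW] S. Vempala, A. Wibisono. The geometry of efficient nonconvex sampling. arXiv:2603.25622.

[Wi] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9 (1996).
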